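# Adaptive Regularisation for Optimal Control with a Noisy Target: Oracle Inequalities and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatially varying regularisation parameter is useful only if a good one can be found from the data. We prove that it can, for distributed control of a symmetric elliptic equation with bounded measurable coefficients on a Lipschitz domain in dimension $n\le3$. The target is observed on the whole domain in Gaussian white noise of known level $\sigma$.

We analyse an adaptive loop with suitably fixed constants and logarithmically many solves. Its mean square state error is at most a constant times the least value of the noise-free optimal cost plus $\sigma^2\int\alpha^{-n/4}$, taken over all $\alpha\le1$ with 1-Lipschitz fourth root. Up to a logarithm, the comparison extends to every $\alpha$ with integrable reciprocal, with the variance as second term.

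The loop attains the minimax rate for targets generated by finite measures. For the Laplacian it also does so on Besov balls of smoothness below two that are compact in $L^2$. For a point source its mean square error is $O(\sigma^2|\log\sigma|)$, whereas every choice of a constant parameter leaves an error of order at least $\sigma^{2-n/2}$.

**Keywords:** PDE-constrained optimal control, adaptive regularisation, parameter choice, oracle inequalities, minimax rates

## 1 Introduction

Tracking problems for elliptic equations are often posed with a measured target. Examples include source identification [3], regression on irregular domains [4] and, in one dimension, spline smoothing. The regularisation parameter $\alpha$ is then not part of the model. It must be chosen to suppress the noise while keeping the features of the target.

The classical theory treats $\alpha$ as a number. This imposes one resolution, $\alpha^{1/4}$, on the whole domain, which is a poor compromise for targets with layers, jumps or point singularities. Power and Pryer [1] start from a parameter of order one and lower it elementwise towards a prescribed constant, guided by a posteriori indicators. They prove error bounds, point to the connection with inverse problems, and single out $\alpha=\alpha(x)$ as an important extension. Langer, Löscher, Steinbach and Yang [2] tie a variable energy regularisation to the local mesh size. Neither work addresses whether such a loop finds a nearly best parameter function, or whether it can be more accurate than every constant.

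Parameter functions also have a history in statistics and imaging. Splines with a variable penalty are studied in [5, 6], and loops that adjust the parameter where the residual fails a local test appear in [7, 8, 9]. To our knowledge, the rates proved for such quadratic methods concern homogeneous smoothness, where a constant parameter is already rate optimal. Adaptation to inhomogeneous smoothness is known for other estimators: wavelet shrinkage [10], its versions for inverse problems [11, 12], variable bandwidth kernels [13] and total variation penalties [14].

We show that the quadratic control problem adapts in the same way when its weight is chosen by a loop of the kind proposed in [1]. Theorem 4.1 compares the loop, target by target and without a logarithmic loss, with the best slowly varying weight. Theorem 4.2 compares it, up to a logarithm, with every weight whose reciprocal is integrable. In both results a weight is judged by its noise-free optimal cost plus a variance term. Minimax rates and a polynomial gain over constant parameters follow. The loop needs the noise level and a crude bound on the size of the target, but no information on its smoothness.

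Several ingredients are borrowed. The marking step is penalised tree pruning [15], and the noise is handled by the union bound of model selection [16]. Lemma 4.5 is an analogue of the mesh closure estimate of [17]. Comparing two weights through their common coarsening is suggested by the instance optimality proof in [18] and the analysis of greedy algorithms in [19]. The local scales of Lemma 4.9 follow the critical cubes and radii of [20, 21, 22]. The main new step is Lemma 4.7, which makes the total cost of the loop telescope.

Section 2 sets up the control problem and Section 3 defines the loop. Section 4 proves the oracle inequalities, and Section 5 derives rates and lower bounds.

## 2 Optimal Control Problem

Let $n\in\{1,2,3\}$ and let $\Omega\subset Q_0:=[0,1]^n$ be a Lipschitz domain. Functions on $\Omega$ are extended by zero. We write $\|\cdot\|_U$ for the norm of $L^2(U)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ when $U=Q_0$. Balls are open, and $2B$ is the concentric double of $B$.

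Let $A$ be a measurable symmetric matrix field with eigenvalues in $[\Lambda^{-1},\Lambda]$. Set
$$a(v,w)=\int_\Omega A\nabla v\cdot\nabla w,\qquad L=-\operatorname{div}(A\nabla\,\cdot\,),\qquad D=\{v\in H^1_0(\Omega):Lv\in L^2(\Omega)\},$$
and let $S=L^{-1}:L^2(\Omega)\to D$. The Poisson constraint of [1] is the case $A=I$. Unless stated otherwise, positive constants $c,C$ depend only on $\Omega$ and $\Lambda$.

We use the following classical facts [23], [24, Chapter 8]. Functions in $D$ are continuous in $\Omega$. If $U\subset\Omega$ is open and lies in a ball of radius $t$, and $w\in H^1_0(U)$ solves $Lw=g$ in $U$, then
$$\|w\|_{L^\infty}\le Ct^{2-n/2}\|g\|_U. \tag{2.1}$$
For a finite measure $\mu$ on $\Omega$, the identity $\langle S\mu,\varphi\rangle=\int S\varphi\,d\mu$ therefore defines $S\mu\in L^2(\Omega)$. This function lies in $W^{1,1}_0(\Omega)$ and solves $LS\mu=\mu$ in distributions.

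### 2.1 Optimality Conditions

A *weight* is a measurable function $\alpha:\Omega\to(0,\infty]$ with $1/\alpha\in L^1(\Omega)$. For a target $d\in L^2(\Omega)$ the optimal cost is
$$J(\alpha;d):=\min_{g\in\alpha^{-1/2}L^2(\Omega)}\Big(\|Sg-d\|^2+\int_\Omega\alpha g^2\Big). \tag{2.2}$$
It is nondecreasing in $\alpha$ and at most $\|d\|^2$. By (2.1), $T=S\alpha^{-1/2}$ is a Hilbert–Schmidt operator. The optimal state is $H_\alpha d$, where
$$H_\alpha=TT^*(I+TT^*)^{-1},\qquad 0\le H_\alpha\le I,\qquad J(\alpha;d)=\langle d,(I-H_\alpha)d\rangle. \tag{2.3}$$
If $\alpha$ and $1/\alpha$ are bounded, the state $u\in D$, control $f$ and adjoint $z\in D$ satisfy
$$Lu=f,\qquad Lz+u=d,\qquad z=\alpha f, \tag{2.4}$$
and hence
$$J(\alpha;d)=\|Lz\|^2+\|\alpha^{-1/2}z\|^2=\langle d,Lz\rangle. \tag{2.5}$$

**Remark (Position of the weight).** We place $\alpha$ in the cost functional, whereas the scheme of [1] places it inside a stiffness term. The two agree for constant $\alpha$. Our results concern (2.2).

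### 2.2 Noisy Targets

We observe $Y=d+\sigma\xi$, where $\sigma>0$ and $\xi$ is Gaussian white noise on $\Omega$. Since $S$ is Hilbert–Schmidt, $SY\in L^2(\Omega)$ almost surely. When $\alpha$ and $1/\alpha$ are bounded, the *solution with data $Y$* is the pair $(Sf,f)$, where $f$ minimises
$$\|Sg\|^2-2\langle SY,g\rangle+\int_\Omega\alpha g^2. \tag{2.6}$$
It is linear in $Y$, and its state is $H_\alpha Y$. For any fixed weight, put $\operatorname{df}(\alpha)=\operatorname{tr}H_\alpha^2$. Then
$$\mathbb E\|H_\alpha Y-d\|^2=\|H_\alpha d-d\|^2+\sigma^2\operatorname{df}(\alpha)\le J(\alpha;d)+\sigma^2\operatorname{df}(\alpha). \tag{2.7}$$
A weight that makes this bound small depends on the unknown $d$. We aim to match it using only $Y$.

## 3 Adaptive Regularisation

**Definition 3.1 (Profiles).** A *profile* is a 1-Lipschitz function $\ell:Q_0\to(0,1]$. Its weight is $\alpha=\ell^4$. We write
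$$J_\ell=J(\ell^4;d),\qquad N_\ell=\int_{Q_0}\ell^{-n}\ge1,\qquad \mathcal E(\lambda)=\min_\ell\,(J_\ell+\lambda N_\ell)\quad(\lambda>0).$$

The minimum exists. A bound on $N_\ell$ bounds $\min\ell$ from below, so the Arzelà–Ascoli theorem applies, and both terms are continuous under uniform convergence to a profile. Pointwise minima $\ell\wedge\ell'$ and maxima $\ell\vee\ell'$ of profiles are profiles.

### 3.1 The Mesh of a Profile

All cubes are closed dyadic subcubes of $Q_0$, and $h_Q$ is the diameter of $Q$. A *tree* is a finite nonempty family of cubes that contains the ancestors of its members. The *leaves* of a family are those children of its members that are not themselves members.

For $0<\beta<1$, the family $\mathcal T_\beta(\ell)=\{Q:h_Q>\beta\min_Q\ell\}$ is a tree. Its leaves partition $Q_0$, and on each leaf $Q$
$$h_Q/\beta\le\ell<(2+2/\beta)h_Q. \tag{3.1}$$
A tree has at least as many leaves as members. Thus, for $P\in\mathcal T_\beta(\ell)$,
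$$\#\{Q\in\mathcal T_\beta(\ell):Q\subset P\}\le C_\beta\int_P\ell^{-n}. \tag{3.2}$$

Put $\mathcal T(\ell)=\mathcal T_{1/16}(\ell)$ and call its leaves the *cells* of $\ell$. By (3.1), both $\#\mathcal T(\ell)$ and the number of cells are comparable to $N_\ell$. For a cell $P$, let $B_P$ be the ball of radius $h_P$ about its centre. Then
$$16h_P\le\ell<34h_P\ \text{ on }P,\qquad 14h_P\le\ell\le36h_P\ \text{ on }2B_P\cap Q_0. \tag{3.3}$$
In particular, the sets $2B_P\cap Q_0$ have bounded overlap, and two that meet have comparable radii.

### 3.2 Indicators and Algorithm

A *marking* for $\ell$ is a finite, possibly empty, family $\mathcal M$ of cubes outside $\mathcal T(\ell)$ such that $\mathcal T(\ell)\cup\mathcal M$ is a tree. It consists of some cells and some of their descendants. Let $\omega$ be its union. Let $\Pi$ be the $L^2(Q_0)$-projection onto functions that vanish outside $\omega$ and are constant on each leaf of $\mathcal M$.

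If $(u,f)$ is the solution with weight $\ell^4$ and data $Y$, define
$$\eta(\mathcal M)^2=\|\Pi(Y-u)\|^2+\|\ell^2f\|_\omega^2. \tag{3.4}$$
The first term involves only averages of the residual over cubes. The second is the local regularisation cost. We write $\bar\eta$ for the same quantity computed from the exact target $d$.

Given $\varepsilon\in(0,1)$, a marking produces the reduced profile
$$\ell^{\mathcal M}(x)=\min\Big\{\ell(x),\ \min_{Q\in\mathcal M}\big(\varepsilon h_Q+\operatorname{dist}(x,Q)\big)\Big\}. \tag{3.5}$$

**Algorithm 1.** *Input:* $Y$, $\sigma$, constants $\varepsilon,\rho\in(0,1)$ and $\kappa\ge1$, and an integer $m\ge0$.

Set $\ell_0=1$ and $\lambda_k=\kappa\sigma^2\rho^{k-m}$. For $k=0,\dots,m$:

1. **Solve** (2.6) with $\alpha=\ell_k^4$.
2. **Estimate:** form the indicator (3.4).
3. **Mark:** choose $\mathcal M_k$ to maximise $\eta(\mathcal M)^2-\lambda_k\#\mathcal M$, breaking ties by a fixed rule.
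4. **Reduce:** set $\ell_{k+1}=\ell_k^{\mathcal M_k}$.

*Output:* $\hat\ell=\ell_{m+1}$ and the solution $(\hat u,\hat f)$ of (2.6) with $\alpha=\hat\ell^4$.

Expanding $\Pi$ in Haar functions gives $\eta(\mathcal M)^2=\sum_{Q\in\mathcal M}\eta_Q^2$, where $\eta_Q$ does not depend on $\mathcal M$. On a tree of finite depth, Step 3 is therefore one sweep of the pruning recursion
$$\Gamma(Q)=\max\Big\{0,\ \eta_Q^2-\lambda_k+\sum_{Q'\text{ child of }Q}\Gamma(Q')\Big\}.$$

## 4 Error Estimates

This section proves two theorems.

**Theorem 4.1 (Oracle inequality).** *There are $\varepsilon_0,\rho_0\in(0,1)$, depending only on $\Omega$ and $\Lambda$, with the following property. Let $\varepsilon\le\varepsilon_0$, $\rho_0\le\rho<1$ and $\kappa\ge\kappa_0(\Omega,\Lambda,\varepsilon,\rho)$. Then, for all $d\in L^2(\Omega)$, $\sigma>0$ and $m\ge0$, Algorithm 1 is almost surely well defined and*
$$\|\hat u-d\|^2+\|\hat\ell^2\hat f\|^2+\sigma^2N_{\hat\ell}\le C\big(\mathcal E(\sigma^2)+\rho^m\|d\|^2+\sigma^2\zeta\big). \tag{4.1}$$
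*Here $\zeta\ge0$ depends only on the noise, $\mathbb P(\zeta>t)\le e^{-t/4}$, and $C$ depends only on $\Omega,\Lambda,\varepsilon,\rho,\kappa$. In particular, if*
$$\rho^m\|d\|^2\le\sigma^2, \tag{4.2}$$
*then*
$$\mathbb E\|\hat u-d\|^2\le C\min_\ell\Big(J(\ell^4;d)+\sigma^2\int_{Q_0}\ell^{-n}\Big).$$

Condition (4.2) can be met with $O(\log(2+\|d\|/\sigma))$ solves. Taking more steps does not change the constant.

**Theorem 4.2 (Comparison with all weights).** *Under the assumptions of Theorem 4.1, including (4.2), every weight $\alpha$ satisfies*
$$\mathbb E\|\hat u-d\|^2\le C\Big(J(\alpha;d)+\sigma^2\operatorname{df}(\alpha)\log\big(2+\|1/\alpha\|_{L^1}\big)+\sigma^2\Big),$$
*where $C$ has the same dependence as in Theorem 4.1.*

**Remark (The benchmark).** The weight in Theorem 4.2 may be chosen with full knowledge of $d$ and may have any contrast. The optimal cost $J$ cannot be replaced by the exact bias in (2.7), as we show at the end of Section 5.

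We first collect some tools. For Lipschitz $\chi$ and $v,z\in H^1_0(\Omega)$,
$$a(\chi v,z)=a(v,\chi z)+\int_\Omega A\nabla\chi\cdot(v\nabla z-z\nabla v). \tag{4.3}$$
If $Lv$ is square integrable near the support of $\chi$, testing with $\chi^2v$ gives Caccioppoli's inequality
$$\|\chi\nabla v\|^2\le C\Big(\int_\Omega\chi^2|v\,Lv|+\|v\nabla\chi\|^2\Big). \tag{4.4}$$
For a profile $\ell$ and $v,z\in D$, the choices $\chi=\ell$ and $\chi=1/\ell$ yield
$$\|\ell\nabla v\|\le C(\|v\|+\|\ell^2Lv\|),\qquad \|\ell^{-1}\nabla z\|\le C(\|Lz\|+\|\ell^{-2}z\|). \tag{4.5}$$

When $A$ is rough, multiplication by a smooth function does not preserve $D$. The first lemma supplies a substitute.

**Lemma 4.3 (Cut-off).** *Let $B$ be a ball of radius $t$, and let $z\in H^1_0(\Omega)$ satisfy $Lz=g\in L^2$ in $\Omega\cap2B$. There is $\tilde z\in D$, equal to $z$ on $B$, such that $\tilde z$ and $L\tilde z$ vanish outside $2B$ and*
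$$\|\tilde z\|+t^2\|L\tilde z\|+t^{n/2}\|\tilde z\|_{L^\infty}\le C\Theta,\qquad\Theta:=\|z\|_{2B}+t^2\|g\|_{2B}.$$
*In particular, for $z\in D$,*
$$\sup_{B\cap\Omega}|z|\le Ct^{-n/2}\big(\|z\|_{2B}+t^2\|Lz\|_{2B}\big). \tag{4.6}$$

*Proof.* Take $0\le\chi\le1$ equal to one on $\frac43B$ and supported in $\frac53B$, with $|\nabla\chi|\le C/t$. By (4.3), for $\varphi\in H^1_0(\Omega)$,
$$a(\chi z,\varphi)=\langle\chi g,\varphi\rangle+F(\varphi),\qquad F(\varphi)=\int_\Omega A\nabla\chi\cdot(z\nabla\varphi-\varphi\nabla z).$$

Let $U=\Omega\cap(2B\setminus\overline B)$, and let $X$ be the $a$-orthogonal complement of $H^1_0(U)$ in $H^1_0(\Omega)$. Each $\varphi\in X$ solves $L\varphi=0$ in $U$. Applying (4.4) to $z$ and to $\varphi$ gives $|F(\varphi)|\le Ct^{-2}\Theta\|\varphi\|_U$ on $X$. By the Hahn–Banach theorem, there is $g_1\in L^2(U)$ with $\|g_1\|\le Ct^{-2}\Theta$ and $F=\langle g_1,\cdot\rangle$ on $X$.

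Define $w\in H^1_0(\Omega)$ by $a(w,\cdot)=F-\langle g_1,\cdot\rangle$. It is orthogonal to $X$, so $w\in H^1_0(U)$. Then $\tilde z=\chi z-w$ belongs to $H^1_0(\Omega\cap2B)$, equals $z$ on $B$, and solves $L\tilde z=\chi g+g_1$ in $\Omega$. The remaining bounds follow from (2.1). ∎

**Lemma 4.4 (Localisation).** *Let a function $v_P\in D$ be given for each cell $P$ of $\ell$. Then*
$$J_\ell\le C\sum_Pe_P^2,\qquad e_P:=\|d-v_P\|_{2B_P}+h_P^2\|Lv_P\|_{2B_P}.$$

*Proof.* By (3.3), there is a Lipschitz partition of unity $(\chi_P)$ on $Q_0$, subordinate to $(B_P)$, with $|\nabla\chi_P|\le C/h_P$. Let $z$ be the adjoint in (2.4). From (2.5) and (4.3),
$$J_\ell=\sum_P\Big(\langle\chi_P(d-v_P),Lz\rangle+\langle Lv_P,\chi_Pz\rangle+\int_\Omega A\nabla\chi_P\cdot(v_P\nabla z-z\nabla v_P)\Big).$$

Since $\sum_P\nabla\chi_P=0$, on each cell $R$ we may replace $v_P$ by $v_P-v_R$ in the last term. Apply (4.4) with a cut-off equal to one on $B_R\cap B_P$ and supported in $2B_R\cap2B_P$. This gives
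$$\|v_P-v_R\|_{R\cap B_P}+h_R\|\nabla(v_P-v_R)\|_{R\cap B_P}\le C(e_P+e_R).$$
By bounded overlap and the Cauchy–Schwarz inequality,
$$J_\ell\le C\Big(\sum_Pe_P^2\Big)^{1/2}\big(\|Lz\|+\|\ell^{-1}\nabla z\|+\|\ell^{-2}z\|\big).$$
The last factor is at most $CJ_\ell^{1/2}$ by (4.5) and (2.5). ∎

**Lemma 4.5 (Cost of a reduction).** *Every marking satisfies $N_{\ell^{\mathcal M}}\le N_\ell+C_\varepsilon\#\mathcal M$.*

*Proof.* Insert the marked cubes into (3.5) in order of decreasing size. When $Q$ is inserted, the current profile is at most $34h_Q$ on $Q$, because $Q$ is either a cell or a child of a cube already inserted. With $\delta=\operatorname{dist}(\cdot,Q)$, the current profile is therefore at most $34h_Q+\delta$ everywhere. So $N$ increases by at most
$$\int_{\mathbb R^n}\big((\varepsilon h_Q+\delta)^{-n}-(34h_Q+\delta)^{-n}\big).$$
The integrand decays like $\delta^{-n-1}$, and by scaling the integral is independent of $Q$. ∎

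**Lemma 4.6 (Gain of a reduction).** *There is $C_1$, independent of $\varepsilon$, such that every marking satisfies*
$$\bar\eta(\mathcal M)^2\le2(J_\ell-J_{\ell^{\mathcal M}})+C_1\sqrt\varepsilon\,J_\ell.$$

*Proof.* Write $\ell'=\ell^{\mathcal M}$, and let $(u,f)$ and $(u',f')$ be the noise-free solutions for $\ell$ and $\ell'$. Expand the cost for $\ell'$ about its minimiser. Since $\ell'\le\ell/16$ on $\omega$,
$$J_\ell-J_{\ell'}=\int_\Omega\big(\ell^4-(\ell')^4\big)f^2+\|u-u'\|^2+\|(\ell')^2(f-f')\|^2\ge\tfrac12\|\ell^2f\|_\omega^2+\|u-u'\|^2. \tag{4.7}$$

Let $p$ be in the range of $\Pi$ with $\|p\|=1$. Define $w\in H^1_0(\Omega)$ by $w=0$ outside $\omega$ and
$$w=p\,\min\{1,\delta_Q/(\sqrt\varepsilon\,h_Q)\}\quad\text{on each leaf $Q$ of }\mathcal M,$$
where $\delta_Q$ is the distance to the complement of $\Omega\cap\operatorname{int}Q$. As $\partial\Omega$ is Lipschitz, $w$ differs from $p$ on a subset of $\Omega\cap Q$ of measure at most $C\sqrt\varepsilon|Q|$. Also $\ell'\le2\varepsilon h_Q$ on $Q$. Thus $\|p-w\|_\Omega^2\le C\sqrt\varepsilon$ and $\|\ell'\nabla w\|^2\le4\varepsilon$.

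Let $z$ be the adjoint for the target $p|_\Omega$ and the profile $\ell'$. Then $\langle p,Lz\rangle=\langle p-w,Lz\rangle+a(w,z)$, so (2.5) and (4.5) give $J((\ell')^4;p)\le C\sqrt\varepsilon$. The Cauchy–Schwarz inequality for the form (2.3) now yields
$$\langle d-u,p\rangle\le\|u'-u\|+\langle d-u',p\rangle\le\|u'-u\|+(C\sqrt\varepsilon\,J_{\ell'})^{1/2}.$$
Take the supremum over $p$, square, and use (4.7). ∎

The next lemma shows that a profitable marking exists unless the current cost is already comparable to that of an optimal profile.

**Lemma 4.7 (Existence of a profitable marking).** *There are $C_2,M\ge1$, independent of $\varepsilon$, with the following property. Let $\lambda>0$, and let $\ell_*$ attain $\mathcal E(M\lambda)$. Then every profile $\ell$ has a marking $\mathcal M$ with*
$$J_\ell\le C_2\big(J_{\ell_*}+\bar\eta(\mathcal M)^2-4\lambda\#\mathcal M\big).$$

*Proof.* Let $(u,f)$ and $(u_*,f_*)$ be the noise-free solutions for $\ell$ and $\ell_*$. Put
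$$r=d-u,\qquad\bar\ell=\ell\vee\ell_*,\qquad U=\{x\in Q_0:\ell_*(x)<\ell(x)/2\}.$$
Both $J_\ell$ and $J_{\ell_*}$ are at most $J_{\bar\ell}$.

**1. Gluing the two states.** Apply Lemma 4.4 to $\bar\ell$. If $2B_P\cap Q_0\subset U$, take $v_P=u$; on this set $\ell=\bar\ell\ge14h_P$. Otherwise take $v_P=u_*$. In that case $\ell_*\ge\bar\ell/2\ge7h_P$ at one point of $2B_P\cap Q_0$, so $\ell_*\ge3h_P$ throughout it. Bounded overlap gives
$$J_{\bar\ell}\le C\big(J_{\ell_*}+\|r\|_U^2+\|\ell^2f\|_U^2\big). \tag{4.8}$$

**2. Choosing the marking.** Let $\beta\le1/34$. By (3.3), every cell of $\ell$ that meets $U$ belongs to $\mathcal T_\beta(\ell_*)$. Let $\mathcal M$ consist of these cells and their descendants in $\mathcal T_\beta(\ell_*)$. This is a marking with $U\subset\omega$. On any of these cells $P$,
$$\ell_*\le\tfrac12\ell+\tfrac32h_P\le\tfrac34\ell. \tag{4.9}$$

Each leaf $Q$ of $\mathcal M$ satisfies $h_Q\le\beta\ell_*$ on $Q$. Write $r=(d-u_*)+(u_*-u)$. Poincaré's inequality on the leaves and (4.5) give
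$$\|r-\Pi r\|_\omega\le\|d-u_*\|+C\beta\|(\ell\wedge\ell_*)\nabla(u_*-u)\|\le J_{\ell_*}^{1/2}+C\beta J_{\bar\ell}^{1/2}.$$
Insert this into (4.8), and fix $\beta$ so small that the last term can be absorbed. We obtain
$$J_{\bar\ell}\le C'\big(J_{\ell_*}+\bar\eta(\mathcal M)^2\big). \tag{4.10}$$

**3. Counting the marked cubes.** By (3.2) and (4.9),
$$\#\mathcal M\le C\int_\omega\ell_*^{-n}\le C''\int_\omega(\ell_*^{-n}-\ell^{-n})\le C''(N_{\ell_*}-N_{\bar\ell}).$$
The optimality of $\ell_*$, tested against $\bar\ell$, gives $M\lambda(N_{\ell_*}-N_{\bar\ell})\le J_{\bar\ell}$. The constants $C'$ and $C''$ do not depend on $M$. For $M\ge8C'C''$, (4.10) therefore yields
$$J_{\ell_*}+\bar\eta(\mathcal M)^2-4\lambda\#\mathcal M\ge\frac{J_{\bar\ell}}{2C'}\ge\frac{J_\ell}{2C'}.\qquad∎$$

**Lemma 4.8 (Uniform control of the noise).** *Let $(u^\xi,f^\xi)$ be the solution with weight $\ell^4$ and data $\xi$, and put $W_\ell=\|u^\xi\|^2+\|\ell^2f^\xi\|^2$. There are $C_3$ and $\zeta\ge0$ with $\mathbb P(\zeta>t)\le e^{-t/4}$ such that almost surely, for all profiles and all markings at once,*
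$$W_\ell\le C_3(N_\ell+\zeta),\qquad|\eta(\mathcal M)-\bar\eta(\mathcal M)|^2\le C_3\sigma^2(N_\ell+\#\mathcal M+\zeta).$$

*Proof.* Equip $D$ with the norm $\|v\|_\ell^2=\|v\|^2+\|\ell^2Lv\|^2$, and let $(v_i)$ be an orthonormal basis. By (4.6) with $t=\ell(x)/4$, evaluation at $x$ has squared norm $\sum_iv_i(x)^2\le C\ell(x)^{-n}$. The operator $H_{\ell^4}$ is the embedding $D\to L^2(\Omega)$ composed with its adjoint. Hence
$$\operatorname{tr}H_{\ell^4}=\sum_i\|v_i\|^2\le CN_\ell. \tag{4.11}$$

By (2.4), $\|H_{\ell^4}y\|_\ell^2=\langle y,H_{\ell^4}y\rangle$ for $y\in L^2(\Omega)$. For fixed $\ell$, the variable $W_\ell$ thus has the law of $\sum_i\theta_ig_i^2$. Here the $g_i$ are independent standard normal variables and the $\theta_i\in[0,1]$ are the eigenvalues of $H_{\ell^4}$. Any such sum satisfies
$$\mathbb E\exp\Big(\tfrac14\sum_i\theta_ig_i^2\Big)=\prod_i(1-\theta_i/2)^{-1/2}\le\exp\Big(\tfrac12\sum_i\theta_i\Big). \tag{4.12}$$

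For each tree $\mathcal T$ of the form $\mathcal T(\ell)$, fix one such profile and put $W_{\mathcal T}=W_\ell$. For other trees put $W_{\mathcal T}=0$. For every tree let
$$X_{\mathcal T}=\sum_{Q\text{ leaf of }\mathcal T}|Q|^{-1}\xi(1_{Q\cap\Omega})^2.$$
Both variables are sums as in (4.12), with $\sum_i\theta_i\le C\#\mathcal T$. There are at most $2^{2^nj}$ trees with $j$ members. For $C_0$ large, Markov's inequality and a union bound therefore give the stated tail for
$$\zeta=\sup_{\mathcal T}\big(\max\{W_{\mathcal T},X_{\mathcal T}\}-C_0\#\mathcal T\big)_+.$$

Now $W_\ell=\sup_{v\ne0}\langle S\xi,Lv\rangle^2/\|v\|_\ell^2$, and profiles with the same tree are comparable by (3.3). Hence $W_\ell\le CW_{\mathcal T(\ell)}$, which proves the first bound. By linearity,
$$|\eta-\bar\eta|\le\sigma\big(\|\Pi\xi\|+W_\ell^{1/2}\big),\qquad\|\Pi\xi\|^2\le X_{\mathcal T(\ell)\cup\mathcal M}.$$
This proves the second. ∎

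**Lemma 4.9 (Profiles from families of balls).** *Among the balls centred in $Q_0$, let some be called good. Suppose that all balls below some radius are good, and that a ball contained in a good ball is good. Then*
$$\ell(x)=\sup\{t\le1:B(x,t)\text{ is good}\}$$
*is a profile, and $2B_P$ is good for each of its cells. With $X_t=\{x\in Q_0:\ell(x)<t\}$,*
$$N_\ell\le1+2^n\sum_{t\in\{1,1/2,1/4,\dots\}}t^{-n}|X_t|. \tag{4.13}$$
*For $t\le1$ and $x\in X_t$, the ball $B(x,t)$ is not good.*

*Proof.* If $|x-y|<t<\ell(x)$, then $B(y,t-|x-y|)\subset B(x,t)$ is good. Hence $\ell(y)\ge\ell(x)-|x-y|$. The claim on cells follows from (3.3). For (4.13), use $\ell^{-n}\le2^nt^{-n}$ where $t/2\le\ell<t$. The last claim follows from the definition. ∎

### Proof of Theorem 4.1

Assume $\kappa\ge4C_3$, so that $2C_3\sigma^2\le\lambda_k/2$. Lemma 4.8 and $\bar\eta^2\le J_{\ell_k}$ show that $\eta(\mathcal M)^2-\lambda_k\#\mathcal M\to-\infty$ as $\#\mathcal M\to\infty$. There are finitely many markings of each size, so the maximum $G_k$ in Step 3 is attained.

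Write $J_k=J_{\ell_k}$ and $\nu=\sigma^2(N_{\hat\ell}+\zeta)$, noting that $N_{\ell_k}\le N_{\hat\ell}$. Let $J_k^*$ and $N_k^*$ belong to a profile attaining $\mathcal E(M\lambda_k)$.

**1. One step of the loop.** By Lemma 4.8, for any marking, each of $\eta^2$ and $\bar\eta^2$ is at most twice the other plus $2C_3\nu+\frac12\lambda_k\#\mathcal M$. Lemma 4.7 and the maximality of $G_k$ then give
$$J_k\le C_2(J_k^*+2G_k+2C_3\nu).$$
Lemma 4.6, applied to $\mathcal M_k$, gives
$$G_k+\tfrac12\lambda_k\#\mathcal M_k\le4(J_k-J_{k+1})+2C_1\sqrt\varepsilon\,J_k+2C_3\nu.$$
Choose $\varepsilon_0$ with $8C_1C_2\sqrt{\varepsilon_0}\le1$. Add $2C_2$ times the second inequality to the first. For some $C_4\ge2$ depending only on $\Omega$ and $\Lambda$, this yields
$$J_k+\lambda_k\#\mathcal M_k\le C_4(J_k-J_{k+1}+J_k^*+\nu).$$
Put $\rho_0=1-1/C_4$ and $\lambda_{-1}=\lambda_0/\rho$. Since $\rho\ge\rho_0$ and $\lambda_k=\rho\lambda_{k-1}$,
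$$\frac{J_{k+1}}{\lambda_k}+\frac{\#\mathcal M_k}{C_4}\le\frac{J_k}{\lambda_{k-1}}+\frac{J_k^*+\nu}{\lambda_k}. \tag{4.14}$$

**2. Summation.** The profile that is optimal at step $k$ is a competitor at step $k-1$. Therefore
$$\frac{\mathcal E(M\lambda_{k-1})}{\lambda_{k-1}}\le\frac{\rho J_k^*}{\lambda_k}+MN_k^*=\frac{\mathcal E(M\lambda_k)}{\lambda_k}-(1-\rho)\frac{J_k^*}{\lambda_k}.$$
This telescopes. Together with the geometric series it gives
$$\sum_{k=0}^m\frac{J_k^*+\nu}{\lambda_k}\le\frac{\mathcal E(M\lambda_m)+\nu}{(1-\rho)\lambda_m}.$$
Sum (4.14) and multiply by $\lambda_m=\kappa\sigma^2$. Using Lemma 4.5, $J_0\le\|d\|^2$ and $\mathcal E(M\lambda_m)\le M\kappa\,\mathcal E(\sigma^2)$, we find
$$J_{\hat\ell}+\frac{\kappa\sigma^2}{C_4C_\varepsilon}(N_{\hat\ell}-1)\le\rho^m\|d\|^2+\frac{M\kappa\,\mathcal E(\sigma^2)+\sigma^2(N_{\hat\ell}+\zeta)}{1-\rho}.$$

**3. Conclusion.** Set $\kappa_0=\max\{1,\,4C_3,\,2C_4C_\varepsilon/(1-\rho)\}$. The term $N_{\hat\ell}$ on the right can then be absorbed. Since $\sigma^2\le\mathcal E(\sigma^2)$, the quantity $J_{\hat\ell}+\sigma^2N_{\hat\ell}$ is bounded by the right-hand side of (4.1). Finally, by linearity,
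$$\|\hat u-d\|^2+\|\hat\ell^2\hat f\|^2\le2J_{\hat\ell}+2\sigma^2W_{\hat\ell},$$
and Lemma 4.8 completes the proof. ∎

**Remark (Inexact solves and finite resolution).** Theorem 4.1 remains true if each solve returns $(u,f)$ with errors satisfying $\|\delta u\|^2+\|\ell^2\delta f\|^2\le\sigma^2N_\ell$. Such errors only enlarge $C_3$ and the constant in the last display. This gives a tolerance for a finite element solver.

One may also mark only cubes with $h_Q\ge h_0$, where $h_0\le\beta$ and $\beta$ is the constant fixed in Lemma 4.7. The theorem then holds with $\mathcal E$ minimised over profiles $\ell\ge h_0/\beta$. Indeed, this class contains $\ell\vee\ell_*$ whenever it contains $\ell_*$, and the marking built in Lemma 4.7 respects the restriction.

### Proof of Theorem 4.2

Call a ball $B$ of radius $t$ good if
$$\int_{B\cap\Omega}\alpha^{-1}z^2\le\|Lz\|^2+t^{-4}\|z\|^2\qquad\text{for all }z\in D.$$
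This property passes to smaller balls. By (4.6), it holds whenever $Ct^{4-n}\|1/\alpha\|_{L^1}\le1$. Let $\ell$ be the profile from Lemma 4.9.

**1. The cost of $\ell$.** Let $z$ be the adjoint for $\ell$. For each cell, apply the defining inequality on $B_P$ to the cut-off of $z$ from Lemma 4.3. Summing over cells gives
$$\int_\Omega\alpha^{-1}z^2\le C\big(\|Lz\|^2+\|\ell^{-2}z\|^2\big)=CJ_\ell.$$
If $g$ is the optimal control for $\alpha$, then
$$J_\ell=\langle d-Sg,Lz\rangle+\int_\Omega gz\le C\,J(\alpha;d)^{1/2}J_\ell^{1/2}.$$
Hence $J_\ell\le CJ(\alpha;d)$.

**2. The size of $\ell$.** Fix a dyadic $t\le1$ and a maximal $4t$-separated set $x_1,\dots,x_j$ in $X_t$. Then $t^{-n}|X_t|\le Cj$. None of the balls $B(x_i,t)$ is good. Cutting off a violating function gives a nonzero $z_i\in D$ with
$$\int_\Omega\alpha^{-1}z_i^2\ge c\|Lz_i\|^2,$$
where $z_i$ and $Lz_i$ vanish outside $B(x_i,2t)$.

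These balls are disjoint, so $\|T^*\varphi\|^2\ge c\|\varphi\|^2$ on the $j$-dimensional span of the $Lz_i$. By the min–max principle, $TT^*$ has at least $j$ eigenvalues of size at least $c$. Thus $j\le C\operatorname{df}(\alpha)$.

At most $C\log(2+\|1/\alpha\|_{L^1})$ of the sets $X_t$ in (4.13) are nonempty. Hence
$$N_\ell\le1+C\operatorname{df}(\alpha)\log(2+\|1/\alpha\|_{L^1}).$$
Insert this profile into Theorem 4.1. ∎

## 5 Convergence Rates

Throughout this section the constants of Algorithm 1 are as in Theorem 4.1, and (4.2) holds. Constants in upper bounds may depend on $\varepsilon,\rho,\kappa$. The algorithm is not told which of the following classes contains the target.

We measure the error of the control in the Kantorovich–Rubinstein norm
$$\|\mu\|_{\mathrm{KR}}=\sup\Big\{\int\varphi\,d\mu:\varphi\in C_c^\infty(\Omega),\ |\nabla\varphi|\le1\Big\}.$$

**Theorem 5.1 (Singular sources).** *Let $d=S\mu$ with $|\mu|(\Omega)\le R$, and let $\sigma\le R$. Suppose that $\mu$ is concentrated on a set whose $t$-neighbourhood has volume at most $C_*t^{n-\gamma}$ for all $t\le1$, where $0\le\gamma\le n$. Put*
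$$\Phi(\sigma)=(R/\sigma)^{\frac{2\gamma}{2\gamma+4-n}}\ \text{ if }\gamma>0,\qquad\Phi(\sigma)=\log(2R/\sigma)\ \text{ if }\gamma=0.$$
*Then $\mathbb E\|\hat u-d\|^2\le C\sigma^2\Phi(\sigma)$. If $n\ge2$, also*
$$\mathbb E\|\hat f-\mu\|_{\mathrm{KR}}\le C\sigma\,\Phi(\sigma)^{\frac12+\frac1n}.$$
*The constants depend in addition on $\gamma$ and $C_*$.*

The case $\gamma=n$ covers all finite measures and gives the rate $R^{2n/(4+n)}\sigma^{8/(4+n)}$ for the state. The case $\gamma=0$ covers finitely many point sources.

**Theorem 5.2 (Besov targets).** *Let $A=I$, $0<p<\infty$ and $n(1/p-1/2)_+<s<2$. Suppose that the zero extension of $d$ satisfies $\|d\|_{B^s_{p,\infty}(\mathbb R^n)}\le R$, and let $\sigma\le R$. Then*
$$\mathbb E\|\hat u-d\|^2\le CR^{\frac{2n}{2s+n}}\sigma^{\frac{4s}{2s+n}},$$
*where $C$ depends in addition on $s$ and $p$.*

**Theorem 5.3 (Lower bounds).**

*(a) Let $\sigma/R$ be sufficiently small. Up to a constant factor, no estimator has a smaller worst-case mean square state error than the bound of Theorem 5.1 with $\gamma=n$, or that of Theorem 5.2, on the respective class.*

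*(b) Let $d=S\delta_{x_0}$ with $x_0\in\Omega$. For all sufficiently small $\sigma$,*
$$\mathbb E\inf_{\alpha\in(0,\infty)}\|H_\alpha Y-d\|^2\ge c\,\sigma^{2-n/2},$$
*where $c$ depends in addition on $x_0$.*

The infimum in (b) lies inside the expectation. It therefore covers every rule for choosing a constant parameter, even one that knows $d$. In three dimensions such a rule has error at least $c\sigma^{1/2}$, while Algorithm 1 has error at most $C\sigma^2|\log\sigma|$.

### Proof of Theorem 5.1

**1. The state.** Call a ball $B$ of radius $t$ good if $t^{2-n/2}|\mu|(B)\le\sigma$. Let $\ell$ be the profile from Lemma 4.9 and $z$ its adjoint. By (2.5) and (4.6),
$$J_\ell=\int z\,d\mu\le C\sigma\sum_P\big(\|Lz\|_{2B_P}+\|\ell^{-2}z\|_{2B_P}\big)\le C\sigma N_\ell^{1/2}J_\ell^{1/2}.$$
Hence $J_\ell\le C\sigma^2N_\ell$.

The set $X_t$ lies in the $t$-neighbourhood of the set carrying $\mu$. Moreover, $\int|\mu|(B(x,t))\,dx\le Ct^nR$. With Markov's inequality these two facts give
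$$t^{-n}|X_t|\le C\min\{t^{-\gamma},(R/\sigma)t^{2-n/2}\}.$$
Summing in (4.13) yields $N_\ell\le C\Phi(\sigma)$. Thus $\mathcal E(\sigma^2)\le C\sigma^2\Phi(\sigma)$, and Theorem 4.1 applies.

**2. The control.** For $n\ge2$, Hölder's inequality gives $\|\ell^{-1}\|\le N_\ell^{1/n}$ for every profile. Apply this and (4.5) to $\ell\wedge\ell'$. For any $v,v'\in D$ and profiles $\ell,\ell'$,
$$\|\nabla(v-v')\|_{L^1}\le C(N_\ell+N_{\ell'})^{1/n}\big(\|v-v'\|+\|\ell^2Lv\|+\|(\ell')^2Lv'\|\big). \tag{5.1}$$

Let $v_j$ be the noise-free state for the profile of Step 1 at level $\sigma_j=2^{-j}\sigma$. Then $v_j\to d$ in $L^2$, and by (5.1),
$$\|\nabla(v_j-v_{j+1})\|_{L^1}\le C\sigma_j\Phi(\sigma_j)^{\frac12+\frac1n}.$$
These terms sum to at most $C\sigma\Phi(\sigma)^{\frac12+\frac1n}$, because
$$\frac{2\gamma}{2\gamma+4-n}\Big(\frac12+\frac1n\Big)\le\frac{n+2}{n+4}<1.$$
By (5.1) and (4.1), also $\|\nabla(\hat u-v_0)\|_{L^1}\le C\sigma(\Phi(\sigma)+\zeta)^{\frac12+\frac1n}$. The state equation gives $\|\hat f-\mu\|_{\mathrm{KR}}\le\Lambda\|\nabla(\hat u-d)\|_{L^1}$, and taking expectations finishes the proof. ∎

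### Proof of Theorem 5.2

Call a ball $B$ of radius $t$ good if
$$\inf_{v\in D}\big(\|d-v\|_B+t^2\|Lv\|_B\big)\le\sigma. \tag{5.2}$$
The choice $v=0$ shows that small balls are good. For the resulting profile, Lemmas 4.4 and 4.9 give
$$\mathcal E(\sigma^2)\le J_\ell+\sigma^2N_\ell\le C\sigma^2N_\ell. \tag{5.3}$$
This holds for every target and every $A$.

Now let $A=I$, and let $\operatorname{osc}(x,t)$ be the distance in $L^2(B(x,t))$ from $d$ to the affine functions. We claim that for $t\le1/4$ the infimum in (5.2) is at most $C\operatorname{osc}(x,3t)$.

If $2B\subset\Omega$, take $v=\chi\pi$, with $\pi$ affine and $\chi\in C_c^\infty(2B)$ equal to one on $B$. Otherwise $|3B\setminus\Omega|\ge ct^n$, since $\Omega$ is Lipschitz. Every affine $\pi$ then satisfies
$$\|\pi\|_{3B}\le C\|\pi\|_{3B\setminus\Omega}\le C\|d-\pi\|_{3B},$$
so $v=0$ suffices. This proves the claim.

In the stated range of $s$ and $p$, the oscillation characterisation of Besov spaces [25, Theorem 3.5.1] gives
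$$\|\operatorname{osc}(\cdot,t)\|_{L^p(\mathbb R^n)}\le CRt^{s+n/2}\qquad(t\le1).$$
By Markov's inequality, for $t\le1/4$,
$$t^{-n}|X_t|\le Ct^{-n}\min\{1,(Rt^{s+n/2}/\sigma)^p\}.$$
Since $p(s+n/2)>n$, summation in (4.13) gives $N_\ell\le C(R/\sigma)^{2n/(2s+n)}$. Conclude with (5.3) and Theorem 4.1. ∎

### Proof of Theorem 5.3

Let $B$ have radius $t$ and $\overline{2B}\subset\Omega$. Apply Lemma 4.3 to a function equal to one on $2B$. This gives $\psi\in D$, with $\psi$ and $L\psi$ vanishing outside $2B$, such that
$$\psi=1\text{ on }B,\qquad\|\psi\|+t^2\|L\psi\|\le Ct^{n/2}. \tag{5.4}$$

**1. Part (a).** We use the standard hypercube argument. For small $t$, take $j$ such functions $\psi_i$ in disjoint balls, with $j$ comparable to $t^{-n}$, and normalise them in $L^2$. Consider the targets $\sigma\sum_i\pm\psi_i$ with independent uniform signs. Each coefficient $\pm\sigma$ is observed with independent noise of variance $\sigma^2$. So every estimator has average mean square error at least $c\sigma^2j$.

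The sources of these targets have $L^1$ norm at most $C\sigma t^{-2-n/2}$. Choosing $t$ to make this equal to $R$ proves the first claim. For the second, let the $\psi_i$ be rescaled copies of one smooth bump. The Besov norm of each target is then at most $C\sigma t^{-s-n/2}$, and we again choose $t$ to make this equal to $R$.

**2. Part (b).** Let $(\tau_k,\varphi_k)$ be the orthonormal eigenpairs of $L$, with signs chosen so that $d_k=\langle d,\varphi_k\rangle\ge0$. With $\xi_k=\xi(\varphi_k)$, the $k$th coefficient of the error is
$$\frac{\sigma\xi_k-\alpha\tau_k^2d_k}{1+\alpha\tau_k^2}.$$
Keep only the indices with $\xi_k\le0$, and distinguish $\alpha\le\sigma^2$ from $\alpha>\sigma^2$. This gives
$$\inf_\alpha\|H_\alpha Y-d\|^2\ge\frac14\min\Big\{\sigma^2\sum_{\tau_k\le1/\sigma}\xi_k^21_{\xi_k\le0},\ \sum_{\tau_k>1/\sigma}d_k^21_{\xi_k\le0}\Big\}.$$

The two sums are independent. Comparison with the Laplacian on an interior cube shows that the first has at least $c\sigma^{-n/2}$ terms. By the Paley–Zygmund inequality, it exceeds $c\sigma^{-n/2}$ with probability at least $c$. Let $P$ be the spectral projection onto $\{\tau_k\le1/\sigma\}$. By symmetry, the second sum is at least $\frac12\|d-Pd\|^2$ with probability at least $\frac12$.

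It remains to show that $\|d-Pd\|^2\ge c\sigma^{2-n/2}$. Take $\psi$ as in (5.4), centred at $x_0$. By (4.6) with radius $\sqrt\sigma$,
$$|P\psi(x_0)|\le C\sigma^{-n/4}t^{n/2}\le\tfrac12$$
when $t$ is a small multiple of $\sqrt\sigma$. Therefore
$$\tfrac12\le(\psi-P\psi)(x_0)=\langle d-Pd,L\psi\rangle\le Ct^{n/2-2}\|d-Pd\|,$$
which is the required bound. ∎

**Example (Layers and jumps).** Let $d$ be the indicator of a Lipschitz domain $E\subseteq\Omega$. This includes the boundary layer and disc targets of [1]. A ball $B(x,t)$ satisfies (5.2) if $|B(x,t)|\le\sigma^2$. It also does so if $\operatorname{dist}(x,\partial E)>2t$, by taking $v=0$ or the function in (5.4). Hence $t^{-n}|X_t|\le Ct^{1-n}$, and $X_t$ is empty for $t<c\sigma^{2/n}$. By (5.3), as $\sigma\to0$ the mean square error is $O(\sigma^2|\log\sigma|)$ for $n=1$ and $O(\sigma^{2/n})$ for $n=2,3$.

**Remark (The exact risk of the best weight is unattainable).** An unrestricted weight can encode the target. Let $A=I$ and $\varphi_1>0$. Consider $d=S\varphi_1+\sigma\sum_i\pm\psi_i$, with normalised smooth bumps of width $t=C\sigma^{2/(4+n)}$ filling a fixed interior ball. For $C$ large and $\sigma$ small, $\frac12\varphi_1\le Ld\le\frac32\varphi_1$. As in part (a), every estimator has mean square error at least $c\sigma^{8/(4+n)}$ at one of these targets.

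Now take $\alpha=b^4\varphi_1/Ld$ with $0<b\le1$. The bias $e=d-H_\alpha d$ satisfies
$$\|e\|^2+\int_\Omega\alpha(Le)^2=\int_\Omega\alpha\,Ld\,Le=b^4\tau_1\langle\varphi_1,e\rangle,$$
so $\|e\|\le\tau_1b^4$. Also $\operatorname{df}(\alpha)\le\operatorname{tr}H_\alpha\le Cb^{-n}$, by (4.11) and the monotonicity of $H_\alpha$ in $\alpha$. The choice $b=\sigma^{2/(8+n)}$ gives a risk $O(\sigma^{16/(8+n)})$, which is polynomially smaller. So no estimator satisfies Theorem 4.2 with the exact bias in place of $J$.

## 6 Conclusions

For a target observed in white noise, adapting the regularisation parameter in space can change the rate of convergence. A loop that only lowers the parameter matches the best cost–variance bound among slowly varying weights, and among all weights up to a logarithm. It is minimax optimal on the measure and Besov classes of Theorem 5.3(a), and for a point source it is polynomially more accurate than any constant parameter.

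The analysis assumes a known noise level, observation on the whole domain and $n\le3$. It does not give numerical values for $\varepsilon_0$, $\rho_0$ and $\kappa_0$, and we have not tested the method numerically. Natural next steps are to calibrate these constants, to bound the total work of an adaptive finite element realisation, and to treat partial observation.
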